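\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\dW}{\dot{\mathsf{W}}}

\title{\Large\textbf{Spurious Criticality and Consistency in Online Learning\\ of Interacting Particle Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what an online estimator learns when it is derived from a mean-field limit, but applied to a few particles of a finite system. We focus on the three-particle estimator of Sharrock, Kantas and Pavliotis, for drifts which are affine in the parameter. Our main result is that this estimator can manufacture a phase transition, even when the model is correctly specified. We consider gradient systems with a unique, non-degenerate equilibrium, either on the torus or on $\R^d$ with a finite-rank interaction. We characterise the possible limits of the estimator, as the time $t\to\infty$ and then the number of particles $N\to\infty$, in the directions which the equilibrium does not determine. If these directions form a coupling constant or a coupling matrix, or if the model is any linear family of translation-invariant interactions on the torus, every finite limit lies on or beyond the threshold of linear stability. This holds however weak the true, non-zero interaction is. For the Kuramoto model with any coupling $\theta_0>0$, the limit is $\max\{\theta_0,\theta_c\}$, where $\theta_c$ is the critical coupling. For a class of finite-rank models, the conclusion extends to every non-degenerate memoryless rule which does not use $N$ and is unbiased for the mean-field dynamics. Conversely, for dissipative systems in which the mean-field drift always identifies the parameter, the projected estimator with learning rate $\gamma_t$ has mean square error $O(\gamma_t+N^{-2})$, uniformly in $t$ and $N$. This bound allows phase transitions, non-gradient forces, and degenerate noise of Kalman type. It rests on the fact that tagged particles forget their labels at a rate independent of $N$.
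\end{abstract}

\section{Introduction}

Since the work of McKean \cite{mckean}, large interacting particle systems (IPSs) have been studied through the McKean--Vlasov SDE (MVSDE) which describes their mean-field limit \cite{sznitman}. Much of the interest in this limit comes from its phase transitions. As the interaction becomes stronger, the equilibrium may lose stability and give way to several stationary states \cite{dawson,cgps,dgps}, or to collective oscillations \cite{lucon}. In applications to neuroscience, synchronisation and systemic risk, a central question about a fitted model is how close it lies to such a transition.

Likelihood-based inference for IPSs is well developed when every particle is observed \cite{kasonga,dmh,skpp}. Recently, Sharrock, Kantas and Pavliotis \cite{skp} introduced an online estimator which needs only three particles. The gradient of the mean-field log-likelihood contains a product of two integrals against the law of the system, and they estimate each integral using one auxiliary particle.

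Their analysis uses two kinds of hypothesis. The dynamics must be elliptic, have a unique equilibrium, and propagate chaos uniformly in time. For consistency, the objective must also be strongly convex. Most of their numerical examples violate at least one of these hypotheses, and yet the estimator appears to work. This raises the question of what it actually converges to.

We show that the two kinds of hypothesis play very different roles. The dynamical hypotheses can largely be removed, so that genuine phase transitions do no harm. Flat directions of the mean-field objective, on the other hand, are worse than uninformative. Along them, correlations of order $1/N$ steer the estimator, and in natural classes of models they steer it to the threshold of instability or beyond.

\subsection{Contributions}
Throughout, the drift is affine in the parameter, the model is correctly specified, and the system is either periodic or dissipative.

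\paragraph{Spurious Criticality.} For gradient systems with a unique, non-degenerate equilibrium (Assumption~\ref{ass:stable}), we compute the objective which the estimator follows along the flat directions. It is a weighted sum of squares of the \emph{Hessian of the fitted free energy} (Theorem~\ref{thm:limit}). We deduce that, for a hidden coupling constant, a hidden coupling matrix, or a linear family of translation-invariant interactions on the torus, no limit of the estimator is linearly stable, provided that the true interaction is non-zero (Theorem~\ref{thm:critical}). Limits are taken as $t\to\infty$ and then $N\to\infty$, as in \cite{skp}.

\paragraph{Other Learning Rules.} We consider every memoryless rule, based on any fixed number of particles, which does not use $N$ and is unbiased for the MVSDE. For a class of finite-rank models, every such rule which satisfies a rank condition has the same critical limit (Theorem~\ref{thm:rules}).

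\paragraph{Consistency across Phase Transitions.} Under ellipticity or a Kalman rank condition, we prove that tagged particles become a uniform sample from the current configuration, at an exponential rate independent of $N$ (Theorem~\ref{thm:labels}). If the mean-field drift always identifies the parameter, this yields the mean square error $O(\gamma_t+N^{-2})$ for the projected estimator, and a tracking bound for moving parameters (Theorem~\ref{thm:consistency}).

\paragraph{Applications.} We treat four of the examples in \cite{skp}. In the attractive quadratic model with both parameters unknown, the estimated confinement converges to zero for every $N\ge3$. In the Kuramoto model with positive coupling, the estimate converges to a supercritical value for every $N\ge 3$. In the double-well model with known coupling, and in the FitzHugh--Nagumo model, the estimator is consistent at every positive noise level.

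\subsection{Related Work}

\paragraph{Parameter Estimation in IPSs and MVSDEs.} Continuous-time stochastic gradient descent \cite{ss} was adapted to IPSs in \cite{skpp}. The closest work to ours is \cite{skp}, which allows nonlinear parametrisations. Under its hypotheses, it proves convergence to the set of stationary points of the mean-field objective, and, under strong convexity, a bound on the squared bias which is at best of order $N^{-1/2}$. It also poses the hypoelliptic case as an open problem. Our results on criticality are compatible with these theorems: they say which stationary point is selected. The single-particle estimators in \cite{pz,virtual} are likewise built on the mean-field limit, and the analysis in \cite{virtual} assumes uniform-in-time propagation of chaos. It is known that identifiability can be lost in this limit \cite{llmtz,skpp,nash}. To our knowledge, the behaviour of the three-particle estimator in that case has not been determined.

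\paragraph{Criticality of Inferred Models.} Models fitted to biological data often appear to be nearly critical \cite{mora}, and several authors have argued that this can be an artefact. Proposed explanations include the geometry of the Fisher information \cite{mm}, small-sample bias \cite{kloucek}, and correlations which persist as the population grows \cite{nonnenmacher,carcamo}. These works concern spin models. Our mechanism is closest to the last, but here the observation time is infinite, the model is exact, and the true correlations vanish as $N\to\infty$. In the quadratic case, the mechanism is also related to Manski's reflection problem \cite{manski}.

\paragraph{Techniques.} The Gaussian fluctuations of mean-field Gibbs measures are classical \cite{bolthausen,bab}, and Proposition~\ref{prop:pair} is a version of them adapted to our needs. We use the integration by parts familiar from score matching \cite{hyvarinen}, and a standard pathwise argument for linear stochastic approximation (cf.\ \cite{walk}). The proof of Theorem~\ref{thm:labels} applies the weighted norm of Hairer and Mattingly \cite{hm} to functions which are odd under the exchange of two particles.

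\subsection{Paper Organisation}
Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:method} the learning rules. Section~\ref{sec:theory} contains the main results, which Section~\ref{sec:examples} applies to examples. Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
The state space $\X$ is either $\T^d=(\R/2\pi\mathbb{Z})^d$ or $\R^d$. On the torus, the norm $\|x\|$ of a position is read as zero in growth and moment bounds. We write $x^{1:K}=(x^1,\dots,x^K)$, $\bx=x^{1:N}$, $[K]=\{1,\dots,K\}$ and $\mu(f)=\int f\,\dd\mu$. Relative entropy is denoted by $\KL$. The inner product of $L^2(\pi)$ is $\langle\cdot,\cdot\rangle_\pi$, and $L^2_0(\pi)$ is its subspace of mean-zero functions. Unless stated otherwise, the constants $C,c>0$ are independent of $N$ and $t$.

\subsection{The Model}
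For $N\ge3$, the observed IPS is
\begin{equation}
\label{eq:ips}
\dd x_t^i=B(\theta_0,x_t^i,\mu_t^N)\,\dd t+\sigma\,\dd w_t^i,\qquad \mu_t^N=\frac1N\sum_{j=1}^N\delta_{x_t^j},\qquad B(\theta,x,\mu)=\int b(\theta,x,y)\,\mu(\dd y).
\end{equation}
Here $\sigma\in\R^{d\times d}$, and the Brownian motions $w^i$ are independent of each other and of $\bx_0$. The natural filtration is $(\mathcal{F}_t)$. The drift is affine in $\theta\in\R^p$:
\[
b(\theta,x,y)=b(0,x,y)+g(x,y)^\top\theta,\qquad G(x,\mu):=\int g(x,y)\,\mu(\dd y)\in\R^{p\times d}.
\]

\subsection{The Mean-Field Model}
The MVSDE is obtained from \eqref{eq:ips} by replacing $\mu_t^N$ with the law of the particle. Its information matrix at $\mu$ is $\mathcal{I}(\mu)=\int G(x,\mu)G(x,\mu)^\top\mu(\dd x)$. We call $v\in\R^p$ \emph{hidden at $\mu$} if $G(x,\mu)^\top v=0$ for all $x\in\X$.

We say that the model is a \emph{gradient system} if
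\[
\sigma=\sqrt2\,I_d,\qquad b(\theta,x,y)=-\nabla V(\theta,x)-\nabla_xW(\theta,x,y),
\]
where $V$ and $W$ are smooth and affine in $\theta$, have derivatives of polynomial growth, and $W$ is symmetric in $(x,y)$. Other scalar noise levels reduce to this case by rescaling time. A \emph{stationary state} for $\theta$ is a positive probability density $\pi$, with finite moments, such that $\nabla\log\pi=B(\theta,\cdot,\pi)$.

Fix a stationary state $\pi$ for $\theta_0$, and let $\mathcal{V}$ be the space of directions hidden at $\pi$. The parameters for which $\pi$ is stationary form the affine space
\[
\Theta_\pi=\theta_0+\mathcal{V}.
\]
The mean-field objective of \cite{skp} is a multiple of $(\theta-\theta_0)^\top\mathcal{I}(\pi)(\theta-\theta_0)$, so $\Theta_\pi$ is also its set of minimisers.

Let $\bar W_\theta$ be the kernel obtained by centring $W(\theta,\cdot,\cdot)$ in each variable under $\pi$, and let $\sW_\theta$ be its integral operator on $L^2_0(\pi)$. We write $\dot W_v=\bar W_{\theta+v}-\bar W_\theta$ and $\dW_v=\sW_{\theta+v}-\sW_\theta$, which do not depend on $\theta$. For $\theta\in\Theta_\pi$, the free energy (up to a constant) and its Hessian at $\pi$ are
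\[
\mathcal{E}_\theta(\mu)=\KL(\mu|\pi)+\frac12\iint\bar W_\theta\,\dd\mu\,\dd\mu,\qquad \sH_\theta=I+\sW_\theta .
\]
We call $\theta\in\Theta_\pi$ \emph{subcritical} if $\sH_\theta$ is positive definite, \emph{critical} if it is positive semi-definite and singular, and \emph{supercritical} otherwise. These terms always refer to the linear stability of $\pi$.

\subsection{Model Assumptions}
The first assumption is used throughout. It does not require convexity.

\begin{assumption}
\label{ass:basic}
The functions $b(0,\cdot,\cdot)$ and $g$ are smooth. For some $q\ge1$, they and their first derivatives are bounded by $C(1+\|x\|^q+\|y\|^q)$. For each $k$, we have $\sup_{N,i}\E\|x_0^i\|^k<\infty$. If $\X=\R^d$, there exist $\alpha_1>\alpha_2\ge0$ such that
\begin{equation}
\label{eq:diss}
\langle x,b(\theta_0,x,y)\rangle\le C-\alpha_1\|x\|^2+\alpha_2\|y\|^2 .
\end{equation}
\end{assumption}

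For the results on criticality, we assume that the \emph{true} system is in a stable phase.

\begin{assumption}
\label{ass:stable}
The model is a gradient system, $\pi$ is a stationary state for $\theta_0$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\X=\T^d$, the measure $\pi$ is the unique minimiser of $\mathcal{E}_{\theta_0}$, and $\theta_0$ is subcritical.
\item[(b)] $\X=\R^d$, and $W(\theta_0,x,y)=-\phi(x)^\top J_0\phi(y)$ for a symmetric matrix $J_0$ and a Lipschitz map $\phi:\R^d\to\R^m$. Moreover, for some $c_0\in(0,1)$ and all $\mu$ with $\KL(\mu|\pi)<\infty$,
\begin{equation}
\label{eq:coercive}
\mathcal{E}_{\theta_0}(\mu)\ge c_0\,\KL(\mu|\pi).
\end{equation}
\end{enumerate}
\end{assumption}

Expanding \eqref{eq:coercive} at $\pi$ shows that $\theta_0$ is also subcritical in case (b). Conversely, we will see that (a) implies \eqref{eq:coercive}. For the results on consistency, we replace Assumption~\ref{ass:stable} by the following.

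\begin{assumption}
\label{ass:kalman}
Either $\sigma$ is invertible, or $\X=\R^d$ and $b(\theta,x,y)=Ax+a(\theta)+\sigma u(\theta,x,y)$. In the second case, $[\sigma,A\sigma,\dots,A^{d-1}\sigma]$ has rank $d$, the maps $a$ and $u$ are affine in $\theta$, and $u$ is continuous with growth of order $q$.
\end{assumption}

\section{Methodology}
\label{sec:method}

\subsection{The Algorithm}
The three-particle estimator of \cite{skp} solves, from an arbitrary initial value,
\begin{equation}
\label{eq:alg}
\dd\theta_t=-\gamma_t\,g(x_t^1,x_t^2)\big[b(\theta_t,x_t^1,x_t^3)\,\dd t-\dd x_t^1\big].
\end{equation}
We omit the weight $(\sigma\sigma^\top)^{-1}$. This rescales $\gamma_t$ when $\sigma$ is scalar, and is the choice made in \cite{skp} when $\sigma$ is singular. The symbol $\theta_0$ always denotes the true parameter. Unless stated otherwise, $\gamma_t=\gamma_0(1+t)^{-\beta}$, with $\gamma_0>0$ and $\beta\in(\frac12,1)$.

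\subsection{Extensions}
A \emph{memoryless rule} based on $K$ particles is a recursion
\begin{equation}
\label{eq:rule}
\dd\theta_t=-\gamma_t\Big[f(\theta_t,x_t^{1:K})\,\dd t-\sum_{i=1}^K\Gamma^i(\theta_t,x_t^{1:K})\,\dd x_t^i\Big].
\end{equation}
Here $f$ and $\Gamma^i$ are $C^1$ and do not depend on $N$. They and their $\theta$-derivatives have polynomial growth, locally uniformly in $\theta$. The rule is \emph{mean-field unbiased} if, for every $\theta$ and every compactly supported probability measure $\mu$,
\begin{equation}
\label{eq:unbiased}
\int\Big[f(\theta,x^{1:K})-\sum_{i=1}^K\Gamma^i(\theta,x^{1:K})B(\theta,x^i,\mu)\Big]\dd\mu^{\otimes K}=0 .
\end{equation}
That is, the expected update vanishes at the true parameter when the data are independent copies of the MVSDE, whatever their current law. The estimator \eqref{eq:alg} is such a rule, with $K=3$.

\subsection{The Mean Update}
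Under Assumptions~\ref{ass:basic} and~\ref{ass:stable}, the IPS has the invariant measure
\begin{equation}
\label{eq:gibbs}
\pi^N\propto e^{Y_N}\pi^{\otimes N},\qquad Y_N=-\frac1{2N}\sum_{i,j=1}^N\bar W_{\theta_0}(x^i,x^j).
\end{equation}
We denote its expectation by $\E_N$, and its one-particle marginal by $\pi^{N,1}$. The \emph{mean update} of \eqref{eq:rule} is
\[
\Psi_N(\theta)=\E_N\Big[f(\theta,x^{1:K})-\sum_{i=1}^K\Gamma^i(\theta,x^{1:K})B(\theta_0,x^i,\mu^N)\Big],
\]
and its zeros are the \emph{rest points} of the rule. For \eqref{eq:alg}, $\Psi_N$ is a multiple of the gradient of the finite-particle objective in \cite{skp}. It is affine, with symmetric Jacobian $M_N=\E_N[g(x^1,x^2)g(x^1,x^3)^\top]$.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Preliminary Results}
We first relate the rest points to the long-time behaviour of the algorithm.

\begin{proposition}
\label{prop:sa}
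Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:stable} hold, and fix $N$.
\begin{enumerate}
\item[(i)] For any memoryless rule, almost surely, if $\theta_t$ converges then its limit is a rest point.
\item[(ii)] If $M_N$ is positive definite, the solution of \eqref{eq:alg} converges almost surely to its unique rest point.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

Let $\mathcal{R}$ be the closure of the range of $\sW_{\theta_0}$. Choose an orthonormal basis $(e_n)$ of $\mathcal{R}$ with $\sW_{\theta_0}e_n=-\kappa_ne_n$, so that $\kappa_n\ne0$ and $\sup_n\kappa_n<1$. We call the interaction \emph{attractive} if every $\kappa_n>0$. The limiting pair correlation is
\[
h(x,y)=\sum_nh_ne_n(x)e_n(y),\qquad h_n=\frac{\kappa_n}{1-\kappa_n}.
\]
For a function $F$ on $\X^K$, let $F_i$ be the conditional mean of $F-\pi^{\otimes K}(F)$ given $x^i$, under $\pi^{\otimes K}$.

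\begin{proposition}
\label{prop:pair}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:stable} hold. Then there exists $r<\infty$ such that, for each $K$, and uniformly over $F$ in compact subsets of $L^r(\pi^{\otimes K})$,
\[
\E_NF(x^{1:K})=\int F\Big(1+\frac1N\sum_{i<j}h(x^i,x^j)\Big)\dd\pi^{\otimes K}+\sum_{i=1}^K\pi^{N,1}(F_i)+o(N^{-1}),\qquad \pi^{N,1}(F_i)=o(N^{-1/2}).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

\subsection{Main Results}

\subsubsection{Spurious Criticality}
\label{sec:crit}
For $\theta\in\Theta_\pi$, define the quadratic function\footnote{On $\R^d$ the sum is finite. On $\T^d$, smoothness of the kernel implies that $\kappa_n$ decays faster than any power, and that $\|e_n\|_{H^4}\le C/|\kappa_n|$. By interpolation $\|\nabla e_n\|_\pi^2\le C|\kappa_n|^{-1/2}$, so the sum converges absolutely.}
\begin{equation}
\label{eq:lambda}
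\Lambda(\theta)=\frac12\sum_nh_n\,\big\|\nabla\sH_\theta e_n\big\|_\pi^2 .
\end{equation}
It does not depend on the choice of eigenbasis. Its derivatives are always taken along $\mathcal{V}$.

\begin{theorem}
\label{thm:limit}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:stable} hold, and consider the estimator \eqref{eq:alg}.
\begin{enumerate}
\item[(i)] Every finite limit point of rest points, as $N\to\infty$, lies in $\Theta_\pi$ and is a stationary point of $\Lambda$.
\item[(ii)] If the Hessian of $\Lambda$ is positive definite, then $\theta_t$ converges for all large $N$, and
\[
\lim_{N\to\infty}\lim_{t\to\infty}\theta_t=\operatorname*{arg\,min}_{\theta\in\Theta_\pi}\Lambda(\theta)\qquad\text{almost surely.}
\]
\item[(iii)] If this Hessian has a negative eigenvalue, then so does $M_N$ for all large $N$. The finite-particle objective is then unbounded below.
\end{enumerate}
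\end{theorem}
\begin{proof}See Appendix~\ref{app:crit}.\end{proof}

Case (ii) applies if the interaction is attractive and $\dW_v$ is non-zero on $\mathcal{R}$ for every non-zero $v\in\mathcal{V}$. The estimator then makes the Hessian of the fitted free energy as small as the model permits. To state the consequences, let $\mathcal{W}=\{\dW_v:v\in\mathcal{V}\}$ be the space of hidden changes to the interaction. The condition $\sW_{\theta_0}\in\mathcal{W}$ means that the overall coupling strength cannot be read from $\pi$.

\begin{theorem}
\label{thm:critical}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:stable} hold, and that $\sW_{\theta_0}\ne0$. Let $\theta_*$ be any finite limit point of rest points of \eqref{eq:alg} as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\sW_{\theta_0}\in\mathcal{W}$, then $\theta_*\ne\theta_0$. If, in addition, every element of $\mathcal{W}$ commutes with $\sW_{\theta_0}$, then $\theta_*$ is critical or supercritical.
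\item[(ii)] If $\mathcal{W}$ is the space of all self-adjoint operators with range in $\mathcal{R}$, then $\theta_*$ is critical or supercritical.
\item[(iii)] If the interaction is attractive, and $\sH_{\theta_c}$ vanishes on $\mathcal{R}$ for some $\theta_c\in\Theta_\pi$, then $\sH_{\theta_*}$ vanishes on $\mathcal{R}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:crit}.\end{proof}

The theorem covers the following three classes of model.

\paragraph{A Hidden Coupling Constant.} If $\mathcal{W}=\R\,\sW_{\theta_0}$, then (i) applies, whatever the shapes of the two potentials.

\paragraph{Translation-Invariant Interactions.} On $\T^d$, let $V=0$ and $W(\theta,x,y)=\sum_{l=1}^p\theta_lW_l(x-y)$, for arbitrary smooth even functions $W_l$. The unique minimiser $\pi$ must be uniform, so $\mathcal{V}=\R^p$. Convolution operators commute, and hence (i) applies to every such family.

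\paragraph{A Hidden Coupling Matrix.} Let $\theta=(a,J)$, with $a\in\R^m$ and $J$ symmetric, and let
\begin{equation}
\label{eq:matrix}
V(\theta,x)=V(x)-a^\top\phi(x),\qquad W(\theta,x,y)=-\phi(x)^\top J\phi(y),
\end{equation}
where $1,\phi_1,\dots,\phi_m$ are linearly independent. Then $\mathcal{V}=\{(a,J):a+J\pi(\phi)=0\}$, and (ii) applies whenever the true matrix $J_0$ is invertible. If $J_0$ is positive definite, then part (iii) and Theorem~\ref{thm:limit}(ii) give
\[
\lim_{N\to\infty}\lim_{t\to\infty}J_t=\mathrm{Cov}_\pi(\phi)^{-1}\qquad\text{almost surely.}
\]
The learned model is therefore critical in all $m$ modes at once.

\begin{remark}
Averaging \eqref{eq:alg} over several triplets of distinct particles, as proposed in \cite[Section 3]{skp}, does not change $\Psi_N$. The rest points are thus the same even if all $N$ particles are used. By contrast, the estimator of \cite{skpp}, which uses the exact empirical measure, has $\theta_0$ as a rest point for every $N$.
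\end{remark}

\subsubsection{Other Learning Rules}
We next show that the phenomenon does not come from the particular form of \eqref{eq:alg}. Let $\mathcal{G}(\mu)=\{G(\cdot,\mu)^\top v:v\in\R^p\}$, which is a finite-dimensional space of vector fields.

\begin{assumption}
\label{ass:rules}
The space $\mathcal{R}$ is non-zero and finite-dimensional, and $\sH_{\theta_c}$ vanishes on $\mathcal{R}$ for some critical $\theta_c\in\Theta_\pi$. In addition, $\mathcal{G}(\pi^{N,1})\subseteq\mathcal{G}(\pi)$ for every $N$.
\end{assumption}

The inclusion says that the model can absorb the finite-size shift of the mean field. The assumption holds for \eqref{eq:matrix} whenever $J_0\ne0$. By symmetry, it also holds for the subcritical quadratic, double-well and Kuramoto models of Section~\ref{sec:examples}, with positive coupling and all parameters unknown.

Given a rule \eqref{eq:rule}, let $\Gamma$ be the sum over $i$ of $\Gamma^i$ with the arguments $x^1$ and $x^i$ exchanged. Define a linear map $T_\theta:\mathcal{G}(\pi)\times\mathcal{V}\to\R^p$ by
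\[
T_\theta(\zeta,v)=\int\Gamma(\theta,x^{1:K})\Big[\zeta(x^1)-\sum_{j=1}^K\sum_nh_n\,\nabla\dW_ve_n(x^1)\,e_n(x^j)\Big]\dd\pi^{\otimes K}.
\]
Its domain has dimension $p$. We call the rule \emph{non-degenerate at $\theta$} if $T_\theta$ is invertible. This means that the rule responds to the visible directions at order one, and to the hidden directions at order $1/N$. For \eqref{eq:alg}, $T_\theta$ is block triangular, and is invertible exactly when the Hessian of $\Lambda$ is.

\begin{theorem}
\label{thm:rules}
Suppose that Assumptions~\ref{ass:basic}, \ref{ass:stable} and~\ref{ass:rules} hold. Consider any mean-field unbiased memoryless rule, based on any fixed number of particles. If $\theta_*$ is a finite limit point of its rest points as $N\to\infty$, and the rule is non-degenerate at $\theta_*$, then $\theta_*=\theta_c$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rules}.\end{proof}

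\begin{remark}
The following picture is only heuristic. In an attractive system at equilibrium, a few particles look like independent draws from a random tilt of $\pi$, of size $N^{-1/2}$, which carries no probability current. A mean-field model can account for this only if all of these tilts are stationary to first order. That is the condition $\sH_\theta=0$ on $\mathcal{R}$.
\end{remark}

\subsubsection{Consistency across Phase Transitions}
We now drop Assumption~\ref{ass:stable}. The empirical measure may then oscillate, or remain in a metastable state for a time exponential in $N$. The labels of the particles nevertheless mix in a time of order one.

Fix an even integer $k\ge2q$. For $S\subseteq[N]$, set
\[
m_k(\bx)=\frac1N\sum_{j=1}^N\|x^j\|^k,\qquad U_S(\bx)=1+m_k(\bx)+\sum_{i\in S}\|x^i\|^k .
\]
For a function of the form $F(\bx)=F(x^{1:K},\mu^N)$, let $\bar F(\bx)$ be the average of $F(x^{i_1},\dots,x^{i_K},\mu^N)$ over all tuples of distinct indices.

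\begin{theorem}
\label{thm:labels}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:kalman} hold, and fix $K$. Then there exist $C,c>0$ such that, for all $N\ge\max\{3,K\}$, all $s\le t$, and all measurable $F$ of this form with $|F|\le U_{[K]}$,
\[
\big|\E\big[F(\bx_t)-\bar F(\bx_t)\,\big|\,\mathcal{F}_s\big]\big|\le Ce^{-c(t-s)}\,U_{[K]}(\bx_s).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:labels}.\end{proof}

Let $\Theta\ni\theta_0$ be compact and convex, with non-empty interior. The \emph{projected estimator} solves \eqref{eq:alg} in $\Theta$, with normal reflection at the boundary \cite{tanaka}. Let $\mathcal{K}$ be a non-empty, weakly closed set of probability measures, and put $\varepsilon_N=\sup_{t\ge0}\mathbb{P}(\mu_t^N\notin\mathcal{K})$. If $\mathcal{K}$ contains all probability measures, then $\varepsilon_N=0$.

\begin{theorem}
\label{thm:consistency}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:kalman} hold. Suppose also that no non-zero direction is hidden at any $\mu\in\mathcal{K}$ with finite $q$-th moment. Then the projected estimator satisfies the following, for all $N\ge3$ and $t\ge0$.
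\begin{enumerate}
\item[(i)] We have $\E\|\theta_t-\theta_0\|^2\le C(\gamma_t+N^{-2}+\varepsilon_N)$.
\item[(ii)] Let the true parameter instead be a deterministic $\omega$-Lipschitz path $\theta_0(t)\in\Theta$, along which \eqref{eq:diss} holds with fixed constants if $\X=\R^d$. Let $\gamma_t\equiv\gamma\in(0,1]$. Then, with $C$ and $c$ independent of $\gamma$ and of the path,
\[
\E\|\theta_t-\theta_0(t)\|^2\le C\Big(e^{-c\gamma t}+\gamma+\frac{\omega^2}{\gamma^2}+\frac1{N^2}+\varepsilon_N\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:consistency}.\end{proof}

\section{Examples}
\label{sec:examples}
We now revisit four of the models simulated in \cite[Section 5]{skp}. In the gradient examples, we take $\sigma=\sqrt2$.

\subsection{Quadratic Confinement, Quadratic Interaction}
Let $b(\theta,x,y)=-\theta_1x-\theta_2(x-y)$ on $\R$, with $\theta_{0,1},\theta_{0,2}>0$. Put $s=\theta_1+\theta_2$ and $s_0=\theta_{0,1}+\theta_{0,2}$. Then $\pi=\mathcal{N}(0,1/s_0)$, and \eqref{eq:coercive} holds with $c_0=\theta_{0,1}/s_0$. The measure $\pi^N$ is centred Gaussian, with
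\[
\E_N[x^ix^j]=\frac{\delta_{ij}}{s_0}+c_N,\qquad c_N=\frac1N\Big(\frac1{\theta_{0,1}}-\frac1{s_0}\Big)>0 .
\]
In the coordinates $(s,\theta_2)$, the mean update is
\[
\Big(\frac{s}{s_0}-1+c_N(s-\theta_2),\ -c_N(s-\theta_2)\Big).
\]
Its Jacobian is positive definite. By Proposition~\ref{prop:sa}, for \emph{every} $N\ge3$,
\[
\lim_{t\to\infty}\theta_t=(0,\ \theta_{0,1}+\theta_{0,2})\qquad\text{almost surely.}
\]
It is observed in \cite{skp} that joint estimation moves slowly along the line $s=s_0$. For the three-particle estimator, this slow motion ends at the model with no confinement. If instead $\theta_2$ is known, the limit of $\theta_{t,1}$ is $\theta_{0,1}/(1+s_0c_N)$. The squared bias is then of exact order $N^{-2}$, matching Theorem~\ref{thm:consistency}.

\subsection{Double-Well Confinement, Quadratic Interaction}
Let $b(\theta,x,y)=-\theta_1x^3+\theta_2x-\theta_3(x-y)$, with $\theta_{0,1}>0$. If $\theta_3$ is known, no non-zero direction is ever hidden. Theorem~\ref{thm:consistency} then applies with $\varepsilon_N=0$, on both sides of the phase transition and at the transition itself.

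Suppose instead that all three parameters are unknown. Let $\pi\propto\exp(-\theta_{0,1}x^4/4+(\theta_{0,2}-\theta_{0,3})x^2/2)$, with variance $s^2$, and suppose that $0<\theta_{0,3}<s^{-2}$. By Theorem~\ref{thm:known}(v), the mean of any $\mu$ has square at most $2s^2\KL(\mu|\pi)$, which gives \eqref{eq:coercive}. Here $\mathcal{V}=\R(0,1,1)$, and $\Lambda$ is a positive multiple of $(1-\theta_3s^2)^2$. Theorem~\ref{thm:limit} shows that, almost surely,
\[
\lim_{N\to\infty}\lim_{t\to\infty}\theta_t=\big(\theta_{0,1},\ \theta_{0,2}-\theta_{0,3}+s^{-2},\ s^{-2}\big).
\]
This parameter is exactly critical.

\subsection{Stochastic FitzHugh--Nagumo Model}
The state is $(x,y)\in\R^2$, the noise is $\sigma=\mathrm{diag}(\sigma_1,0)$ with $\sigma_1>0$, and
\[
b\big(\theta,(x,y),(x',y')\big)=\big(\theta_1(x-\tfrac13x^3-y)-\theta_2(x-x'),\ \ x+\theta_3-\theta_4y\big).
\]
As in \cite{skp}, we estimate $(\theta_1,\theta_2,\theta_3)$, with $\theta_4>0$ known. If $\theta_{0,1}>0$, Young's inequality gives \eqref{eq:diss} with $\alpha_1=\theta_4/2$ and $\alpha_2=\theta_4/4$. Assumption~\ref{ass:kalman} holds with $A(x,y)=(0,x-\theta_4y)$. The functions $x-\frac13x^3-y$ and $x-\bar x$ are linearly independent for every $\bar x\in\R$, so no non-zero direction is ever hidden. Theorem~\ref{thm:consistency} therefore applies with $\varepsilon_N=0$, whether or not the mean field oscillates.

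\subsection{Stochastic Kuramoto Model}
Let $b(\theta,x,y)=-\theta\sin(x-y)$ on $\T$, for which $\theta_c=\sigma^2=2$. Here we can treat every positive coupling, including the critical one.

\begin{theorem}
\label{thm:kuramoto}
For every $\theta_0>0$ and $N\ge3$, the estimator \eqref{eq:alg} converges almost surely to a constant $\theta^N>\theta_c$. Moreover, $\lim_{N\to\infty}\theta^N=\max\{\theta_0,\theta_c\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:kuramoto}.\end{proof}

Given enough data, the estimator thus reports synchronisation for every positive coupling. When $\theta_0<\theta_c$, the mean update is of order $1/N$. We therefore do not expect a simulation to show the effect before $\int_0^t\gamma_s\,\dd s$ is of order $N$.

\section{Conclusion}
\label{sec:conclusion}
For the affine models considered here, the behaviour of three-particle learning is governed by mean-field identifiability. When it holds, the estimator is consistent across phase transitions, and for degenerate noise of Kalman type. When it fails in one of the ways described in Section~\ref{sec:crit}, data from a stable gradient system cannot lead to a stable limit. A model fitted in this way may therefore be nearly critical even though the system is not.

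Several questions remain. Our results on criticality concern gradient systems, take $t\to\infty$ before $N\to\infty$, and do not quantify the time needed to reach the limit. Theorem~\ref{thm:rules} does not cover rules which use $N$, or which store the past of the trajectories. Finally, we have not treated nonlinear parametrisations, or non-dissipative systems such as the Cucker--Smale model.

\appendix

\section{Existing Results}
A function on $\X^l$ is \emph{canonical} if its $\pi$-integral in each variable vanishes. We write $\mathsf{U}_N(F)$ for the average of $F(x^{i_1},\dots,x^{i_l})$ over distinct indices.

\begin{theorem}
\label{thm:known}
The following statements hold.
\begin{enumerate}
\item[(i)] \cite{mt} Consider a diffusion on $\X^N$ with smooth drift, invertible constant noise and generator $\mathcal{A}$. Suppose that $\mathcal{A}U\le C-cU$ for a smooth function $U\ge1$ with compact sublevel sets. Then it has a unique invariant measure $\nu$, and $|P_t\varphi-\nu(\varphi)|\le C'e^{-c't}U$ whenever $|\varphi|\le U$. The constants may depend on $N$.
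\item[(ii)] (Girsanov; see \cite[Section 4]{lacker}.) Let $P$ be the path law of a non-explosive SDE with locally Lipschitz drift and constant noise matrix $\Sigma$. Let $Q$ be the law of a process with the same starting point, whose drift has an additional adapted term $\Sigma v_t$. Then $\KL(Q|P)\le\frac12\E_Q\int\|v_t\|^2\dd t$.
\item[(iii)] \cite[Chapter 2]{kb}, \cite[Chapter 12]{vdv} Under $\pi^{\otimes N}$, we have $\|\mathsf{U}_N(F)\|_{L^r}\le C_{l,r}N^{-l/2}\|F\|_{L^r}$ for canonical $F$ and $r\ge2$. Let $\xi$ be the isonormal Gaussian process on $L^2_0(\pi)$. Let $F=\sum_n\kappa_ne_n\otimes e_n\in L^2$, with $(e_n)$ orthonormal in $L_0^2(\pi)$. Then $N\mathsf{U}_N(F)$ converges in law to $\sum_n\kappa_n(\xi(e_n)^2-1)$, jointly with the convergence of $\sqrt N\mathsf{U}_N(u)$ to $\xi(u)$ for finitely many $u\in L_0^2(\pi)$.
\item[(iv)] \cite[Theorem 4]{jw} There is a universal $\delta_0>0$ such that, for every canonical $F$ on $(\T^d)^2$ with $\|F\|_\infty\le\delta_0$, we have $\sup_N\int\exp\big(\frac1N\sum_{i,j}F(x^i,x^j)\big)\dd\pi^{\otimes N}<\infty$.
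\item[(v)] \cite{emn} If $\pi\propto e^{-ax^4-a'x^2}$ with $a>0$ and $a'\in\R$, then $t\mapsto\log\pi(e^{tx})$ has non-positive third derivative on $[0,\infty)$. In particular, $\log\pi(e^{tx})\le\frac12t^2\pi(x^2)$ for all $t$.
\end{enumerate}
\end{theorem}

\section{Additional Proofs}

We begin with a moment bound. It also holds for the moving parameter in Theorem~\ref{thm:consistency}(ii). We write $\E_{s,\bx}$ and $P_{s,t}$ for the expectation and transition kernel of the IPS started from $\bx$ at time $s$.

\begin{lemma}
\label{lem:moments}
Suppose that Assumption~\ref{ass:basic} holds. For each even $k\ge2$, there exist $C,c,R>0$ such that, for all $N\ge1$,
\[
\E_{s,\bx}\|x_t^i\|^k\le C+Ce^{-c(t-s)}\big(\|x^i\|^k+m_k(\bx)\big),\qquad \mathbb{P}\big(m_k(\bx_t)>R\big)\le C(N^{-2}+e^{-ct}).
\]
\end{lemma}
\begin{proof}
Only $\X=\R^d$ needs a proof. By \eqref{eq:diss} and the inequality $k\|x\|^{k-2}\|y\|^2\le(k-2)\|x\|^k+2\|y\|^k$, the generator satisfies
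\[
\mathcal{A}\|x^i\|^k\le C-(2\alpha_2+c)\|x^i\|^k+2\alpha_2m_k .
\]
Averaging over $i$ gives $\mathcal{A}m_k\le C-cm_k$. Non-explosion and the first bound follow from Gr\"onwall's inequality. We also have
\[
m_k(\bx_t)\le e^{-ct}m_k(\bx_0)+C/c+\int_0^te^{-c(t-s)}\dd Z_s,
\]
where $Z$ is a martingale with $\dd\langle Z\rangle_s\le CN^{-1}m_{2k-2}(\bx_s)\,\dd s$. By the Burkholder--Davis--Gundy inequality, the integral has fourth moment at most $CN^{-2}$. Markov's inequality gives the second bound, with $R=C/c+2$.
\end{proof}

\subsection{Proofs of the Preliminary Results}
\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:sa}]
In this proof, constants may depend on $N$. We first claim that, if $\varphi$ has polynomial growth and $\pi^N(\varphi)=0$, then
\begin{equation}
\label{eq:conv}
\int_0^t\gamma_s\varphi(\bx_s)\,\dd s\quad\text{converges almost surely as }t\to\infty .
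\end{equation}
By Theorem~\ref{thm:known}(i), with $U=1+m_k$ for large $k$, the function $\hat\varphi=\int_0^\infty P_t\varphi\,\dd t$ has polynomial growth. Let $I_n=\int_n^{n+1}\varphi(\bx_s)\dd s$. The variables $I_n+\hat\varphi(\bx_{n+1})-\hat\varphi(\bx_n)$ are martingale differences, bounded in $L^2$. Since $\sum\gamma_n^2<\infty$, their sum with weights $\gamma_n$ converges. For the same reason, $\gamma_n\hat\varphi(\bx_n)$ and $\gamma_n\int_n^{n+1}|\varphi(\bx_s)|\dd s$ tend to zero almost surely. Summation by parts, together with $\sum|\gamma_{n+1}-\gamma_n|<\infty$, proves \eqref{eq:conv}.

(i) Write the rule as $\dd\theta_t=-\gamma_t\psi(\theta_t,\bx_t)\dd t+\dd Z_t$, where $Z$ is a local martingale and $\pi^N(\psi(\theta,\cdot))=\Psi_N(\theta)$. On the event $\{\theta_t\to\theta_\infty\}$, the process $Z$ has finite quadratic variation, and so converges. Since $\int_0^\infty\gamma=\infty$, the $\gamma$-weighted time average of $\psi(\theta_t,\bx_t)$ tends to zero. By \eqref{eq:conv}, the weighted average of $\psi(\vartheta,\bx_t)$ tends to $\Psi_N(\vartheta)$, simultaneously for all rational $\vartheta$. Applying \eqref{eq:conv} also to the polynomial bound on $\partial_\theta\psi$ gives $\|\Psi_N(\vartheta)\|\le C\|\vartheta-\theta_\infty\|$ for rational $\vartheta$ near $\theta_\infty$. Hence $\Psi_N(\theta_\infty)=0$.

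(ii) Let $\theta^N$ be the rest point, $z_t=\theta_t-\theta^N$, and $M(t)=g(x_t^1,x_t^2)g(x_t^1,x_t^3)^\top$. Then $\dd z_t=-\gamma_tM(t)z_t\dd t+\dd\eta_t$, where $\eta_t$ converges by \eqref{eq:conv} and martingale convergence. We now argue pathwise. Set
\[
D_t=\int_t^\infty\gamma_s(M(s)-M_N)\,\dd s,\qquad \tilde z_t=z_t-\eta_t+\eta_\infty,\qquad y_t=(I-D_t)\tilde z_t .
\]
Then $D_t\to0$, $\tilde z_t-z_t\to0$, and
\[
\dot y_t=-\gamma_tM_N\tilde z_t+\gamma_tM(t)(\tilde z_t-z_t)+\gamma_tD_tM(t)z_t .
\]
Let $\lambda>0$ be the least eigenvalue of $M_N$, and let $\ell_t=1+\|M(t)\|$. For every $\delta>0$ and almost all large $t$,
\[
\tfrac{\dd}{\dd t}\|y_t\|\le-\gamma_t(\lambda-\delta\ell_t)\|y_t\|+\delta\gamma_t\ell_t .
\]
By \eqref{eq:conv}, $\int_s^t\gamma\ell\le C_1\int_s^t\gamma+1$ for all large $s\le t$. If $\delta\le\lambda/(2C_1)$, it follows that
\[
\exp\Big(-\int_s^t\gamma(\lambda-\delta\ell)\Big)\le e^{\lambda/C_1}\exp\Big(-\frac{\lambda}{2C_1}\int_s^t\gamma\ell\Big).
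\]
Gr\"onwall's inequality gives $\limsup_t\|y_t\|\le2C_1e^{\lambda/C_1}\delta/\lambda$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Write $\bar W=\bar W_{\theta_0}$ and $\bar W[\nu]=\iint\bar W\dd\nu\,\dd\nu$.

\emph{Step 1: \eqref{eq:coercive} also holds in case (a).} If not, there are measures $\mu_n$ with $H_n=\KL(\mu_n|\pi)\in(0,\infty)$ and
\begin{equation}
\label{eq:contra}
(1-\tfrac1n)H_n+\tfrac12\bar W[\mu_n]<0 .
\end{equation}
Since $\bar W$ is bounded, so is $H_n$, and hence $\mathcal{E}_{\theta_0}(\mu_n)\to0$. Lower semicontinuity and uniqueness of the minimiser imply that $\mu_n\to\pi$ weakly. Then \eqref{eq:contra} gives $H_n\to0$.

By Pinsker's inequality, $\nu_n=(\mu_n-\pi)/\sqrt{2H_n}$ has total variation norm at most one. Let $\nu$ be a weak limit point. For continuous $f$ with $\pi(f)=0$, the entropy inequality applied to $\sqrt{2H_n}f$ gives $2\nu(f)\le1+\|f\|_\pi^2$. Hence $\nu=u\pi$, with $u\in L_0^2(\pi)$ and $\|u\|_\pi\le1$. Dividing \eqref{eq:contra} by $H_n$ and passing to the limit gives $\langle u,\sW_{\theta_0}u\rangle_\pi\le-1$. This contradicts subcriticality.

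\emph{Step 2: $e^{Y_N}$ is bounded in $L^{r_0}(\pi^{\otimes N})$ for some $r_0>1$.} Fix $r_1>r_0>1$ with $r_1(1-c_0/2)<1$, and define $r_2$ by $1/r_0=1/r_1+1/r_2$. Decompose
\[
\bar W(x,y)=-\bar\phi(x)^\top J\bar\phi(y)+W'(x,y),
\]
where $\bar\phi$ is centred and finite-dimensional, and $W'$ is canonical with $\|W'\|_\infty\le\min\{c_0/2,\delta_0/r_2\}$. In case (b), we take $W'=0$. In case (a), we centre a symmetric trigonometric approximation of $\bar W$.

In both cases $\bar\phi$ is sub-Gaussian under $\pi$, since on $\R^d$ the bound \eqref{eq:diss} gives $\pi$ Gaussian tails. Thus $\|\mu(\bar\phi)\|^2\le C\,\KL(\mu|\pi)$. By Pinsker's inequality, $\frac12|W'[\mu]|\le\frac{c_0}2\KL(\mu|\pi)$. Combining these bounds with \eqref{eq:coercive}, there exists $\epsilon>0$ such that
\begin{equation}
\label{eq:rate}
\tfrac{r_1}2\,\mu(\bar\phi)^\top J\mu(\bar\phi)+\epsilon\|\mu(\bar\phi)\|^2\le\KL(\mu|\pi).
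\end{equation}

Let $S=N^{-1/2}\sum_i\bar\phi(x^i)$, and let $Q$ be a closed unit cube with $\pi^{\otimes N}(S\in Q)>0$. Following \cite{csiszar}, let $\mu$ be the one-particle marginal of $\pi^{\otimes N}$ conditioned on $\{S\in Q\}$. By convexity, $s=\sqrt N\mu(\bar\phi)$ lies in $Q$. Superadditivity of entropy and \eqref{eq:rate} give
\[
-\log\pi^{\otimes N}(S\in Q)\ge N\,\KL(\mu|\pi)\ge\tfrac{r_1}2s^\top Js+\epsilon\|s\|^2 .
\]
The contribution of $Q$ to the integral of $\exp(\frac{r_1}2S^\top JS)$ is thus at most $\exp(C+C\|s\|-\epsilon\|s\|^2)$. This is summable over a tiling by cubes, uniformly in $N$. By Theorem~\ref{thm:known}(iv), the factor of $e^{Y_N}$ coming from $W'$ is bounded in $L^{r_2}$. H\"older's inequality proves the claim. Moreover, $\pi^{\otimes N}(e^{Y_N})$ is bounded away from zero, by Jensen's inequality.

\emph{Step 3: the expansion.} Let $r=\max\{2,r_0/(r_0-1)\}$. For canonical $F$ on $\X^l$, exchangeability gives $\E_NF=\E_N\mathsf{U}_N(F)$. By Step 2 and Theorem~\ref{thm:known}(iii),
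\begin{equation}
\label{eq:canon}
|\E_NF|\le CN^{-l/2}\|F\|_{L^r(\pi^{\otimes l})}.
\end{equation}
Let $u,v$ be bounded and centred. By Theorem~\ref{thm:known}(iii) and the law of large numbers, under $\pi^{\otimes N}$ the vector $(Y_N,\sqrt N\mathsf{U}_N(u),N\mathsf{U}_N(u\otimes v))$ converges in law to
\[
\Big(\tfrac12\textstyle\sum_n\kappa_n(\xi(e_n)^2-1)+\mathrm{const},\ \ \xi(u),\ \ \xi(u)\xi(v)-\langle u,v\rangle_\pi\Big).
\]
Its last two entries are bounded in every $L^s$ with $s<\infty$, so Step 2 supplies uniform integrability.

Tilting by the exponential of the first limit changes the variance of $\xi(e_n)$ to $(1-\kappa_n)^{-1}=1+h_n$. It preserves independence, and leaves $\xi$ unchanged on $\mathcal{R}^\perp$. Therefore
\[
\sqrt N\,\E_Nu(x^1)\to0,\qquad N\,\E_N[u(x^1)v(x^2)]\to\sum_nh_n\langle u,e_n\rangle_\pi\langle v,e_n\rangle_\pi .
\]
Such functions span dense subspaces of the canonical functions in $L^r$. By \eqref{eq:canon}, we obtain $\sqrt N\E_NF\to0$ for $l=1$, and $N\E_NF\to\pi^{\otimes2}(Fh)$ for $l=2$, uniformly on compact sets. Finally, apply these limits and \eqref{eq:canon} to the Hoeffding decomposition of a general $F$. Its components are continuous linear images of $F$ in $L^r$, and those of order at least three contribute $O(N^{-3/2})$.
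\end{proof}

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:critical}}
\label{app:crit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $u\in\R^p$, put $g_u=g^\top u$ and $\operatorname{div}_\pi g_u=\operatorname{div}_xg_u+\langle g_u,\nabla\log\pi\rangle$. We have $B(\theta_0,x^1,\mu^N)=\nabla_{x^1}\log\pi^N$, so integration by parts gives
\begin{equation}
\label{eq:ibp}
u^\top\Psi_N(\theta)=\E_N\big[\langle g_u(x^1,x^2),b(\theta,x^1,x^3)\rangle+\operatorname{div}_xg_u(x^1,x^2)\big].
\end{equation}
Let $\theta\in\Theta_\pi$. Then $b(\theta,x,z)=\nabla\log\pi(x)-\nabla_x\bar W_\theta(x,z)$. Hence $u^\top\Psi_N(\theta)=\E_NF(x^{1:3})$, where
\[
F(x,y,z)=-\langle g_u(x,y),\nabla_x\bar W_\theta(x,z)\rangle+\operatorname{div}_\pi g_u(x,y).
\]
The first term is centred in $z$, and the second in $x$. By Proposition~\ref{prop:pair},
\begin{equation}
\label{eq:small}
\sqrt N\,\Psi_N(\theta)\to0 .
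\end{equation}

Now let $u=v\in\mathcal{V}$, so that $g_v=-\nabla_x\dot W_v$. Both terms of $F$ are then also centred in $y$, and so $F_1=F_2=F_3=0$. In Proposition~\ref{prop:pair}, the first term pairs only with $h(y,z)$, and the second only with $h(x,y)$. Integrating the second by parts, we obtain
\begin{equation}
\label{eq:key}
N\,v^\top\Psi_N(\theta)\to\sum_nh_n\big\langle\nabla\dW_ve_n,\ \nabla\sW_\theta e_n+\nabla e_n\big\rangle_\pi=\partial_v\Lambda(\theta).
\end{equation}
Both limits are locally uniform on $\Theta_\pi$, because the maps are affine. Since $M_Nv=\Psi_N(\theta+v)-\Psi_N(\theta)$, they imply that, for $v,v'\in\mathcal{V}$,
\begin{equation}
\label{eq:blocks}
\sqrt N\,M_Nv\to0,\qquad N\,v'^\top M_Nv\to\partial_v\partial_{v'}\Lambda .
\end{equation}
In addition, $M_N\to\mathcal{I}(\pi)$ by Proposition~\ref{prop:pair}. The kernel of $\mathcal{I}(\pi)$ is $\mathcal{V}$, since $\pi$ has full support.

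(i) Let $\theta^N\to\theta_*$ be rest points along a subsequence. Write $\theta^N=\vartheta^N+u^N$, with $\vartheta^N\in\Theta_\pi$ and $u^N\in\mathcal{V}^\perp$. Then
\[
\Psi_N(\vartheta^N)+M_Nu^N=0 .
\]
Taking the inner product with $u^N$ and using \eqref{eq:small}, we find that $\|u^N\|=o(N^{-1/2})$. Thus $\theta_*\in\Theta_\pi$. Taking the inner product with $Nv$, for $v\in\mathcal{V}$, and using \eqref{eq:key} and \eqref{eq:blocks}, we find that $\partial_v\Lambda(\theta_*)=0$.

(ii) Let $\theta_*$ minimise $\Lambda$. Let $D_N$ act as $\sqrt N$ on $\mathcal{V}$, and as the identity on $\mathcal{V}^\perp$. By \eqref{eq:blocks}, $D_NM_ND_N$ converges to a block diagonal matrix, with blocks $\nabla^2\Lambda$ and $\mathcal{I}(\pi)|_{\mathcal{V}^\perp}$. This limit is positive definite. Hence Proposition~\ref{prop:sa}(ii) applies for large $N$, and the rest point satisfies
\[
\theta^N-\theta_*=-\big(N^{-1/2}D_N\big)\big(D_NM_ND_N\big)^{-1}\big(\sqrt ND_N\Psi_N(\theta_*)\big).
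\]
The first two factors are bounded. The last tends to zero, by \eqref{eq:small} and \eqref{eq:key}.

(iii) This is immediate from \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
By Theorem~\ref{thm:limit}(i), we have $\theta_*\in\Theta_\pi$ and
\begin{equation}
\label{eq:stat}
\sum_nh_n\langle\nabla Xe_n,\nabla\sH_{\theta_*}e_n\rangle_\pi=0\qquad\text{for every }X\in\mathcal{W}.
\end{equation}

(i) Taking $X=\sW_{\theta_0}$ gives
\[
\sum_n\frac{\kappa_n^2}{1-\kappa_n}\langle\nabla e_n,\nabla\sH_{\theta_*}e_n\rangle_\pi=0 .
\]
If $\theta_*=\theta_0$, the left-hand side equals $\sum_n\kappa_n^2\|\nabla e_n\|_\pi^2>0$, which is impossible. Under the commutation hypothesis, $\sH_{\theta_*}$ preserves each eigenspace of $\sW_{\theta_0}$. We may therefore choose the basis so that $\sH_{\theta_*}e_n=\lambda_ne_n$. A combination of the $\lambda_n$ with strictly positive weights then vanishes, so some $\lambda_n\le0$.

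(ii) Here $\mathcal{R}$ is finite-dimensional, and is preserved by $\sH_{\theta_*}$. Let $H$ be the matrix of this restriction in the basis $(e_n)$. Let $D=(\langle\nabla e_m,\nabla e_n\rangle_\pi)_{m,n}$, which is positive definite, and let $\Delta=\mathrm{diag}(h_n)$, which is invertible. Equation \eqref{eq:stat} says that $\operatorname{tr}(XDH\Delta)=0$ for every symmetric matrix $X$. Equivalently,
\[
DH\Delta+\Delta HD=0 .
\]
There exist a real $\lambda\ne0$ and a real vector $u\ne0$ with $\Delta u=\lambda Du$. Evaluating the last identity as a quadratic form at $u$ gives $2\lambda(Du)^\top H(Du)=0$. Hence $H$ is not positive definite.

(iii) In this case $\Lambda$ is convex and non-negative, and $\Lambda(\theta_c)=0$. Thus $\Lambda(\theta_*)=0$. Each $\sH_{\theta_*}e_n$ is then constant and has mean zero, so it vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rules}}
\label{app:rules}

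\begin{proof}
Let $N>K$. By \eqref{eq:unbiased}, the function $f-\sum_i\Gamma^ib(\theta,x^i,x^{K+1})$ has zero integral against $\mu^{\otimes(K+1)}$ for every finitely supported $\mu$. By polarisation, its symmetrisation vanishes, and so it has mean zero under $\pi^N$. Relabelling the particles, we obtain
\[
\Psi_N(\theta)=\E_N\big[\Gamma\,\big(b(\theta,x^1,x^{K+1})-B(\theta_0,x^1,\mu^N)\big)\big],\qquad\Gamma=\Gamma(\theta,x^{1:K}).
\]
Put $\delta=\theta-\theta_0$. We have $b(\theta,x,z)-b(\theta_0,x,z)=G(x,\pi)^\top\delta-\nabla_x\dot W_\delta(x,z)$. By exchangeability of the particles $K+1,\dots,N$,
\begin{align}
\Psi_N(\theta)={}&\E_N\big[\Gamma\,G(x^1,\pi)^\top\delta\big]-\E_N\big[\Gamma\,\nabla_x\dot W_\delta(x^1,x^{K+1})\big]\notag\\
&-\frac1N\sum_{j=1}^K\E_N\big[\Gamma\,\big(b(\theta_0,x^1,x^j)-b(\theta_0,x^1,x^{K+1})\big)\big].\label{eq:three}
\end{align}
Let $\theta=\theta^N\to\theta_*$ be rest points. The integrands in \eqref{eq:three} converge in $L^r$, so Proposition~\ref{prop:pair} applies to them uniformly.

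Define $\zeta_N=G(\cdot,\pi^{N,1})^\top\delta$ and $\zeta_N'=G(\cdot,\pi)^\top\delta$. Both lie in $\mathcal{G}(\pi)$. Their difference is $o(N^{-1/2})$ at each point, and hence in any norm on this finite-dimensional space. Define linear maps on $\mathcal{G}(\pi)$ by $L_N\zeta=\E_N[\Gamma\zeta(x^1)]$ and $L_N'\zeta=\pi^{\otimes K}(\Gamma\zeta(x^1))$. Then $L_N-L_N'=o(N^{-1/2})$, and $L_N\to T_{\theta_*}(\cdot,0)$.

The first term in \eqref{eq:three} is $L_N\zeta_N'$. The integrand of the second is centred in $x^{K+1}$. By Proposition~\ref{prop:pair}, this term equals
\[
L_N'(\zeta_N-\zeta_N')-\frac1N\sum_{j,n}h_n\,\pi^{\otimes K}\big(\Gamma\,\nabla\dW_\delta e_n(x^1)\,e_n(x^j)\big)+o(N^{-1}).
\]
For the third term, we use the finite expansion
\[
b(\theta_0,x,y)-B(\theta_0,x,\pi)=\sum_n\kappa_n\nabla e_n(x)e_n(y)=\sum_nh_n\nabla\sH_{\theta_0}e_n(x)\,e_n(y).
\]
Finally, $L_N\zeta_N'+L_N'(\zeta_N-\zeta_N')=L_N\zeta_N+o(N^{-1})$. Adding the three terms and multiplying by $N$, we arrive at
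\begin{equation}
\label{eq:ruleexp}
0=L_N(N\zeta_N)-\sum_{j,n}h_n\int\Gamma(\theta_*,x^{1:K})\,\nabla\sH_{\theta_*}e_n(x^1)\,e_n(x^j)\,\dd\pi^{\otimes K}+o(1).
\end{equation}

Since $T_{\theta_*}(\cdot,0)$ is injective, $N\zeta_N$ is bounded. It follows that $G(\cdot,\pi)^\top(\theta_*-\theta_0)=0$, so $v=\theta_*-\theta_c$ belongs to $\mathcal{V}$. Moreover, $\sH_{\theta_*}e_n=\dW_ve_n$, because $\sH_{\theta_c}e_n=0$. If $\zeta$ is a limit point of $N\zeta_N$, then \eqref{eq:ruleexp} becomes $T_{\theta_*}(\zeta,v)=0$. Hence $v=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:labels}}
\label{app:labels}
In this subsection and the next, Assumptions~\ref{ass:basic} and~\ref{ass:kalman} hold, and the true parameter may move as in Theorem~\ref{thm:consistency}(ii). All constants are uniform over such paths. If $\sigma$ is invertible, we use the decomposition in Assumption~\ref{ass:kalman} with $A=0$ and $a=0$. The main observation is that two particles can be detached from the system at a bounded cost in entropy.

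\begin{lemma}
\label{lem:cavity}
Fix $L>0$. For all $N\ge3$, $s\ge0$, $\bx\in\X^N$ and $i\ne j$, there is a probability measure $\nu$ on $\X^N$ such that
\[
\KL\big(\nu\,|\,P_{s,s+L}(\bx,\cdot)\big)+\nu(m_k)\le C\,U_{\{i,j\}}(\bx).
\]
Under $\nu$, the coordinates $i$ and $j$ are i.i.d.\ and independent of the others. Their law is Gaussian (wrapped, on the torus), with bounded mean and a fixed, non-degenerate covariance.
\end{lemma}
\begin{proof}
By the rank condition, for $l\in\{i,j\}$ there is a deterministic control $v^l$, bounded by $C(1+\|x^l\|)$, such that
\[
e^{LA}x^l+\int_s^{s+L}e^{(s+L-t)A}\sigma v_t^l\,\dd t=0 .
\]
Starting from $\bx$, let these two particles solve $\dd x_t^l=(Ax_t^l+a+\sigma v_t^l)\dd t+\sigma\dd w_t^l$. Let the remaining particles evolve as an IPS of size $N-2$, with empirical measure $\tilde\mu_t$. The law $\nu$ of this process at time $s+L$ has the stated structure. By Lemma~\ref{lem:moments}, the expectation of $U_{\{i,j\}}(\bx_t)$ is at most $CU_{\{i,j\}}(\bx)$ on $[s,s+L]$.

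For each $l$, the drift of particle $l$ differs from that in \eqref{eq:ips} by a term $\sigma\Delta_t^l$. For $l\in\{i,j\}$, we have $\|\Delta_t^l\|^2\le CU_{\{i,j\}}(\bx)+CU_{\{i,j\}}(\bx_t)$. For the other particles, we use
\[
\mu_t^N-\tilde\mu_t=\frac1N\big(\delta_{x_t^i}+\delta_{x_t^j}-2\tilde\mu_t\big).
\]
This gives $\sum_{l\ne i,j}\|\Delta_t^l\|^2\le CN^{-1}U_{\{i,j\}}(\bx_t)$. Theorem~\ref{thm:known}(ii) and the data processing inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $|S|\le2K$, write $U=U_S$, and let $\tau$ exchange two coordinates $i,j\in S$. Both $U$ and the dynamics are invariant under $\tau$. By Lemma~\ref{lem:moments}, we can choose $L$ and $C_0$, independently of $N$, so that $P=P_{s,s+L}$ satisfies $PU\le\frac12U+C_0$.

\emph{Step 1: overlap.} Suppose that $U(\bx)\le4C_0$. The measure $\nu$ of Lemma~\ref{lem:cavity} is invariant under $\tau$. Its entropy relative to each of $P(\bx,\cdot)$ and $P(\tau\bx,\cdot)$ is therefore at most a constant $C_1$. Let $\rho,\rho_1,\rho_2$ be the densities of these three measures with respect to a common dominating measure. Then $\int\log^+(\rho/\rho_l)\dd\nu\le C_1+1$ for $l=1,2$. By Jensen's inequality,
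\[
\int\rho_1\wedge\rho_2\ \ge\ \int\Big(1\wedge\frac{\rho_1}\rho\Big)\Big(1\wedge\frac{\rho_2}\rho\Big)\dd\nu\ \ge\ e^{-2(C_1+1)}=:\epsilon .
\]

\emph{Step 2: contraction on odd functions.} Let $\delta=\epsilon/(2C_0)$. Suppose that $\varphi\circ\tau=-\varphi$ and $|\varphi|\le1+\delta U$. Then $P\varphi$ is also odd, so $P\varphi(\bx)=\frac12(P\varphi(\bx)-P\varphi(\tau\bx))$. Where $U\le4C_0$, Step 1 gives
\[
|P\varphi|\le1-\epsilon+\delta PU\le(1-\epsilon/2)(1+\delta U).
\]
Where $U>4C_0$, we have instead
\[
|P\varphi|\le1+\tfrac34\delta U\le\frac{1+3\delta C_0}{1+4\delta C_0}\,(1+\delta U).
\]
We iterate these bounds, and use Lemma~\ref{lem:moments} on the remaining interval of length less than $L$. This gives
\begin{equation}
\label{eq:odd}
|P_{s,t}\varphi|\le Ce^{-c(t-s)}U_S\qquad\text{whenever }\varphi\circ\tau=-\varphi\text{ and }|\varphi|\le U_S .
\end{equation}

\emph{Step 3: conclusion.} Given distinct indices $i_1,\dots,i_K$, let $S=[K]\cup\{i_1,\dots,i_K\}$. This tuple can be reached from $(1,\dots,K)$ by at most $K$ transpositions of $S$. Thus $F(x^{1:K},\mu^N)-F(x^{i_1},\dots,x^{i_K},\mu^N)$ is a sum of at most $K$ functions, each odd under one such transposition and bounded by $2U_S$. Apply \eqref{eq:odd} and average over the tuple. The average of $U_S$ is at most $(K+1)U_{[K]}$, and the result follows from the Markov property.
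\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:consistency}
We first show that the noise turns the identifiability hypothesis into a uniform lower bound on the information. Let $D(\mu)$ be the bounded-Lipschitz distance from $\mu$ to $\mathcal{K}$, truncated at one.

\begin{lemma}
\label{lem:excite}
Under the hypotheses of Theorem~\ref{thm:consistency}, for each $R>0$ there exist $\lambda>0$ and $N_0$ such that
\[
\E_{s,\bx}\big[v^\top\mathcal{I}(\mu_{s+1}^N)v+D(\mu_{s+1}^N)\big]\ge\lambda
\]
whenever $N\ge N_0$, $s\ge0$, $\|v\|=1$ and $m_k(\bx)\le R$.
\end{lemma}
\begin{proof}
Suppose not. Then the expectation tends to zero along a sequence of times, configurations and parameter paths, with $N\to\infty$ and unit vectors $v_N\to v$. At least half of the indices satisfy $\|x^i\|^k\le2R$. Since $v^\top\mathcal{I}(\mu^N)v=\frac1N\sum_i\|G(x^i,\mu^N)^\top v\|^2$, we can choose one of these indices $i$ so that
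\[
\chi_N:=\|G(x^i,\mu^N)^\top v_N\|^2+D(\mu^N)
\]
tends to zero in probability under $P_{s,s+1}(\bx,\cdot)$.

Choose a second such index $j$, and let $\nu_N$ be given by Lemma~\ref{lem:cavity} with $L=1$. The relative entropies are bounded, so $\chi_N\to0$ in $\nu_N$-probability as well. The moments $\nu_N(m_k)$ are also bounded, and $k>q$. Along a subsequence, the law of $(x^i,\mu^N)$ under $\nu_N$ therefore converges to that of a pair $(X,\mu)$, where measures carry the $q$-Wasserstein topology.

The two detached particles have vanishing weight in $\mu^N$. Hence $X$ is independent of $\mu$, and its law has full support. By continuity, $\mu\in\mathcal{K}$ and $G(X,\mu)^\top v=0$ almost surely. It follows that $v$ is hidden at $\mu$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
We treat both parts together, with $\omega=0$ in (i). Since $\Theta$ is bounded, we may assume that $N\ge N_0$, $t\ge1$ and $\omega\le\gamma_t$. Let $z_t=\theta_t-\theta_0(t)$ and $e(t)=\E\|z_t\|^2$. By Lemma~\ref{lem:moments}, all moments of the particles are bounded uniformly in $t$ and $N$.

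The reflection term $\dd\ell_t$ satisfies $\langle\theta_t-\vartheta_t,\dd\ell_t\rangle\le0$ for every continuous path $\vartheta$ in $\Theta$. Applying It\^o's formula to $\|\theta_t-\theta_s\|^2$, and then Gr\"onwall's inequality, we obtain
\begin{equation}
\label{eq:incr}
\E\|z_{s+1}-z_s\|^2\le C\gamma_s^2 .
\end{equation}
Applying It\^o's formula to $\|z_t\|^2$ gives, in the integrated sense,
\begin{equation}
\label{eq:ode}
\dot e(t)\le-2\gamma_t\,\E F_t(z_t,\bx_t)+2\omega\sqrt{e(t)}+C\gamma_t^2,
\end{equation}
where
\[
F_t(z,\bx)=z^\top g(x^1,x^2)\big[g(x^1,x^3)^\top z+b(\theta_0(t),x^1,x^3)-B(\theta_0(t),x^1,\mu^N)\big].
\]

\emph{Step 1: replacing the observed triplet by all triplets.} Let $\Delta(z)=(F_t-\bar F_t)(z,\bx_t)$ and $n=\lfloor t\rfloor$. Then
\[
\Delta(z_t)=\Delta(z_{t-n})+\sum_{j=0}^{n-1}\big[\Delta(z_{t-j})-\Delta(z_{t-j-1})\big].
\]
On bounded sets, $F_t$ is Lipschitz in $z$ with constant $CU_{[3]}$. We condition the $j$-th summand on $\mathcal{F}_{t-j}$, and the first term on $\mathcal{F}_{t-n}$. Theorem~\ref{thm:labels}, the Cauchy--Schwarz inequality and \eqref{eq:incr} give
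\[
|\E\Delta(z_t)|\le Ce^{-ct}+C\sum_{j=0}^{n-1}e^{-cj}\gamma_{t-j-1}\le C(e^{-ct}+\gamma_t).
\]
The last inequality uses $\gamma_{t-j-1}\le(j+2)\gamma_t$.

\emph{Step 2: the diagonal terms.} The average of $F_t(z,\cdot)$ over all $N^3$ triplets, allowing repeated indices, is exactly $z^\top\mathcal{I}(\mu^N)z$. Triplets with a repeated index form a fraction at most $3/N$ of these. Hence
\[
\big|\bar F_t(z_t,\bx_t)-z_t^\top\mathcal{I}(\mu_t^N)z_t\big|\le CN^{-1}\|z_t\|\big(1+m_k(\bx_t)\big).
\]
The right-hand side has expectation at most $CN^{-1}\sqrt{e(t)}$.

\emph{Step 3: the lower bound.} Let $R$ be as in Lemma~\ref{lem:moments}. We use \eqref{eq:incr} to replace $z_t$ by $z_{t-1}$, and apply Lemma~\ref{lem:excite} conditionally on $\mathcal{F}_{t-1}$. Since $\E D(\mu_t^N)\le\varepsilon_N$, this gives
\begin{align*}
\E\big[z_t^\top\mathcal{I}(\mu_t^N)z_t\big]&\ge\lambda\,\E\big[\|z_{t-1}\|^2\mathbf{1}\{m_k(\bx_{t-1})\le R\}\big]-C(\gamma_t+\varepsilon_N)\\
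&\ge\lambda e(t)-C\big(\gamma_t+\varepsilon_N+N^{-2}+e^{-ct}\big).
\end{align*}

Substituting Steps 1--3 into \eqref{eq:ode}, and using Young's inequality, we arrive at
\[
\dot e(t)\le-\lambda\gamma_te(t)+C\gamma_t\Big(\gamma_t+\frac{\omega^2}{\gamma_t^2}+\frac1{N^2}+\varepsilon_N+e^{-ct}\Big).
\]
For constant $\gamma$, Gr\"onwall's inequality gives (ii). For $\gamma_t=\gamma_0(1+t)^{-\beta}$ with $\beta<1$, both $\exp(-\lambda\int_1^t\gamma)$ and $\int_1^t\gamma_s^2\exp(-\lambda\int_s^t\gamma)\,\dd s$ are $O(\gamma_t)$. This gives (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kuramoto}}
\label{app:kuramoto}

\begin{proof}
The proofs of Proposition~\ref{prop:sa} and of \eqref{eq:ibp} use only Assumption~\ref{ass:basic} and the gradient structure, so both apply for every $\theta_0>0$. With $S=\sum_i(\cos x^i,\sin x^i)$, the invariant density is
\[
\pi^N\propto\exp\Big(\frac{\theta_0}{2N}\|S\|^2\Big)\propto\int_{\R^2}\exp\Big(\langle\xi,S\rangle-\frac{N\|\xi\|^2}{2\theta_0}\Big)\dd\xi .
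\]
Thus, given an auxiliary variable $\xi$, the particles are i.i.d.\ von Mises with concentration $r=\|\xi\|$. The density of $r$ is proportional to $re^{-N\Phi(r)}$, where
\[
\Phi(r)=\frac{r^2}{2\theta_0}-\log I_0(r),\qquad \Phi'(r)=\frac r{\theta_0}-m(r),\qquad m=\frac{I_1}{I_0}.
\]
Here $I_0$ and $I_1$ are the modified Bessel functions. Their power series show that $r/m(r)>2$ for $r>0$, and that $r/m(r)\to2$ as $r\to0$.

Measure angles from the direction of $\xi$. Given $\xi$, the function $\cos x$ has mean $m(r)$, and $\sin x$ has mean zero. By integration by parts, $\sin^2x$ has mean $m(r)/r$. Equation \eqref{eq:ibp} therefore gives
\[
\Psi_N(\theta)=\theta\,\E_N[\sin(x^1-x^2)\sin(x^1-x^3)]-\E_N\cos(x^1-x^2)=\theta\,\E\Big[\frac{m(r)^3}r\Big]-\E\big[m(r)^2\big].
\]
The slope is positive. By Proposition~\ref{prop:sa}(ii), $\theta_t$ converges almost surely to
\[
\theta^N=\int_0^\infty\frac r{m(r)}\,Q_N(\dd r),\qquad Q_N(\dd r)\propto m(r)^3e^{-N\Phi(r)}\dd r,
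\]
where $Q_N$ is a probability measure. In particular, $\theta^N>2$.

The weight $m^3$ is bounded and positive on $(0,\infty)$, and $\Phi$ grows quadratically, while $r/m(r)$ grows linearly. By Laplace's principle, $Q_N$ concentrates on the minimisers of $\Phi$, and the complement of any neighbourhood of them contributes $o(1)$ to $\theta^N$.

If $\theta_0\le2$, then $\Phi'>0$ on $(0,\infty)$. The only minimiser is $r=0$, and so $\theta^N\to2$. If $\theta_0>2$, then $\Phi'<0$ for small $r>0$. Every minimiser is then positive and satisfies $r/m(r)=\theta_0$, and so $\theta^N\to\theta_0$.
\end{proof}

\end{document}
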